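# Online-to-Batch Conversion Can Lose a Power of the Dimension in the $1/\sqrt T$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that worst-case regret does not determine the leading constant of stochastic convex optimization (SCO), even up to factors polylogarithmic in the dimension. For every sufficiently large $d$ we construct a polytope and a norm in $\mathbb R^d$ with the following property. For every $T\ge d$, the minimax expected optimality gap after $T$ queries to a bounded stochastic gradient oracle is smaller than the minimax average regret by a factor of $\Omega(d^{1/1000})$. No domain and norm give a factor above $16\sqrt d$. Previously published separations in the stochastic gradient model are logarithmic, and rely on strong convexity or on an unknown distance to the optimum. Our result concerns oracle complexity, with no bound on running time, and our domain is not the unit ball of our norm. The proof smooths the objective along directions drawn from the posterior distribution of its minimizer, in a geometry where these directions expose gradient coordinates that become relevant later.

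## 1 Introduction

Most guarantees for non-smooth stochastic convex optimization (SCO) are proved by bounding regret. Fix a domain and a norm bound on the gradients. Let $\mathrm{Err}_T$ be the minimax expected optimality gap after $T$ stochastic gradient queries, and let $\mathrm{Reg}_T$ be the minimax regret of online convex optimization (OCO). Online-to-batch conversion [8] gives

$$\mathrm{Err}_T\le \mathrm{Reg}_T/T. \tag{1}$$

In finite dimension both sides decay as $1/\sqrt T$, so the effect of the geometry lies in their leading constants. These constants agree, up to at most logarithmic factors, for $\ell_p$ balls and for broad families of orthosymmetric geometries [1, 9, 18].

Carmon and Hinder [6] showed that the two problems can differ. When the distance to the optimum is unknown, regret carries a logarithmic penalty, while their high-probability SCO bound carries a double-logarithmic one. They identified a single earlier separation: the $\log T$ factor that Hazan and Kale [13] removed for strongly convex objectives. Both gaps are logarithmic, and the first disappears when error is measured in expectation [7]. This leaves open whether (1) is always nearly tight for the basic problem, with Lipschitz objectives, known parameters and large $T$.

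We prove that it is not. For every sufficiently large $d$ there are a polytope and a norm in $\mathbb R^d$ for which

$$\mathrm{Err}_T= O\!\left(d^{-1/1000}\right)\cdot\frac{\mathrm{Reg}_T}{T}\qquad\text{for all }T\ge d. \tag{2}$$

The geometry does not depend on $T$. The gap is therefore polynomial in the horizon at $T=d$, and it persists as $T\to\infty$. In particular, every worst-case regret bound for mirror descent, with any regularizer, gives a polynomially suboptimal stochastic rate on this domain. Since the gap never exceeds $16\sqrt d$, the worst-case loss in (1) is $d^{\Theta(1)}$. We have not optimized the exponent. Our domain differs from the unit ball of the norm, and our algorithm comes from a minimax theorem, so we claim no bound on its running time.

The main difficulty is to handle arbitrarily large $T$. A fixed objective has one clear advantage over an online adversary: it can be smoothed, after which its gradient changes slowly. However, the gradient bound is enormous compared with the target accuracy when $T$ is large. The objective can then penalize, very steeply, every point outside a convex subset of its choosing. A perturbation fixed in advance must shrink with the accuracy, while the iterates still have a constant distance to travel.

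We instead choose the perturbation using what is known about the minimizer. We work under a prior on instances. If no query is very informative about the minimizer, then every mild reweighting of its posterior has a mean with small objective value. Such means give perturbation directions whose size does not shrink with $T$. We design a tree-shaped geometry in which, at each part of the tree, one of two things happens. Either there are few plausible continuations, and learning the correct one is cheap, or there are so many that smoothing along them stabilizes the relevant gradient coordinates in almost the whole subtree below.

**Paper organization.** The rest of this section covers related work and notation. Section 2 builds the geometry and bounds its regret from below. Section 3 describes and analyzes an algorithm for a known prior. Section 4 removes the prior and proves (2).

### 1.1 Additional related work

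**Optimality of mirror descent.** Srebro, Sridharan and Tewari [22] show that mirror descent attains nearly optimal regret for general symmetric domains and gradient sets. They observe that online and stochastic optimality coincide in most, if not all, settings known to them. Sridharan [23] bounds oracle complexity from below by the fat-shattering dimension of the linear class, and deduces offline near-optimality for common spaces.

**Exact gradients.** Recent work obtains polynomial improvements over regret-based rates in non-dual $\ell_p$ geometries [4, 16, 17]. For example, Euclidean-Lipschitz functions on the $\ell_1$ ball can be minimized at rate $\widetilde O(1/T)$. These results use exact subgradients. With noise, no rate faster than $1/\sqrt T$ is possible.

**Sample complexity.** Trees are the classical way to separate statistical learning from online learning [2, 15, 20]. For convex losses, Carmon, Livni and Yehudayoff [5] bound the sample complexity of empirical risk minimization by $\widetilde O(d/\varepsilon)$ plus a term governed by linear losses. That model gives unrestricted access to each sampled loss. We count every gradient query, and each query has fresh noise.

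**Techniques.** We use the information-theoretic analysis of posterior-based methods due to Russo and Van Roy [21], combined with minimax duality as in [3]. Our averaging scheme is the anytime online-to-batch conversion of Cutkosky [11]; see also [19]. Randomized smoothing [12] and the benefit of slowly varying gradients [10] are well established. The construction uses Maurey's sampling argument, a random list-recoverable code, and the Johnson–Lindenstrauss lemma [14].

### 1.2 Problem setup and notation

A *geometry* is a compact convex set $\mathcal X\subset\mathbb R^d$ together with a norm $\|\cdot\|$, whose dual we denote by $\|\cdot\|_*$. An *instance* is a convex function $f:\mathcal X\to\mathbb R$ together with an oracle. Given $x\in\mathcal X$, the oracle uses fresh randomness to return a vector $\mathcal O(x)$ with

$$\|\mathcal O(x)\|_*\le1\qquad\text{and}\qquad \nabla f(x):=\mathbb E\,\mathcal O(x)\in\partial f(x).$$

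We define $\mathrm{Err}_T=\inf\sup\,\mathbb E f(\hat x)-\min f$. The infimum is over randomized algorithms that make $T$ queries in $\mathcal X$ and output $\hat x\in\mathcal X$, and the supremum is over instances. Similarly, $\mathrm{Reg}_T$ is the minimax expected regret on $\mathcal X$ against $T$ linear losses of dual norm at most one.

**Additional notational conventions.** Logarithms are natural and $O(\cdot)$ hides absolute constants. Throughout, $d$ exceeds a sufficiently large absolute constant, and

$$K=\lfloor d^{1/1000}\rfloor,\qquad n=K^{200},\qquad m=K^5,\qquad Q=K^{272}.$$

Here $K$ is the factor we will gain, $n$ is the depth of a tree, $m$ is the height of its blocks, and $Q$ is a number of colors.

## 2 A geometry whose gradients carry signatures

Let $V$ be the set of binary strings of length $1,\dots,n$. We call these strings *nodes*, and those of length $n$ *leaves*. We write $u\preceq v$ if $u$ is a prefix of $v$, and set $1_w(\sigma)=\mathbb 1\{w\preceq\sigma\}$.

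Let $\Delta$ be the simplex of distributions on leaves. For $x\in\Delta$, write $x(v)$ for the mass of the leaves below $v$. We extend functions on leaves linearly to $\Delta$ and to differences of its elements.

For each string $b$ with length in $\{0,m,\dots,n-m\}$, *block $b$* consists of the nodes $v\succ b$ with $|v|\le|b|+m$. We first color the nodes so that a short list of colors determines a short list of nodes. See Appendix A.1 for the proof.

**Lemma 1.** *There are sets $\Gamma(v)\subseteq[Q]$, for $v\in V$, of size at most $m$ with the following property. For every block and every $I\subseteq[Q]$ with $|I|\le Q/2$, fewer than $Q$ nodes of the block satisfy $\Gamma(v)\subseteq I$.*

For a leaf $\sigma$ and a node $w$, consider the first $m$ nodes on the path to $\sigma$ that are not prefixes of $w$, or all such nodes if there are fewer. Let $\Gamma(\sigma,w)$ be the union of their color sets, so $|\Gamma(\sigma,w)|\le m^2=K^{10}$. Given signs $\xi_{w,j}\in\{\pm1\}$, define

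$$g^0_w(\sigma)=1_w(\sigma)+K^{-11}\sum_{j\in\Gamma(\sigma,w)}\xi_{w,j}. \tag{3}$$

The first term tests whether $\sigma$ passes through $w$. The second has size at most $1/K$ and depends on where $\sigma$ goes just after leaving the path to $w$.

The next lemma, proved in Appendix A.2, realizes this matrix approximately in dimension $d$.

**Lemma 2.** *For any choice of signs there are $\alpha_w,\beta_\sigma\in\mathbb R^d$ such that the $\alpha_w$ span $\mathbb R^d$ and $g_w(\sigma):=\langle\alpha_w,\beta_\sigma\rangle$ satisfies*

$$|g_w(\sigma)-g_w^0(\sigma)|\le K^{-29}\qquad\text{for all }w,\sigma. \tag{4}$$

Our geometry is

$$\mathcal X=\operatorname{conv}\{\beta_\sigma\},\qquad \|x\|=\max_{w\in V}|\langle\alpha_w,x\rangle|. \tag{5}$$

Its dual unit ball is $\operatorname{conv}\{\pm\alpha_w\}$. We will repeatedly use

$$|g_w(\sigma)-1_w(\sigma)|\le 2/K\qquad\text{and}\qquad|g_w(\sigma)|\le2. \tag{6}$$

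The regret lower bound follows the tree argument of [2].

**Lemma 3.** *For $T\ge n$, the geometry (5) has $\mathrm{Reg}_T\ge\sqrt{nT}/8$.*

*Proof.* Starting at the root, play $n$ phases of length $k=\lfloor T/n\rfloor$, followed by zero losses. In the phase at $v$, each loss vector is an independent uniform sign times $(\alpha_{v0}-\alpha_{v1})/2$. Then move to $v1$ if the signs have a positive sum, and to $v0$ otherwise.

Every learner has expected loss zero. Let $\sigma$ be the final leaf. By (6), the loss of $\beta_\sigma$ in each phase is at most $-1/4$ times the absolute sum of the signs. Khintchine's inequality gives expected regret at least $(n/4)\sqrt{k/2}\ge\sqrt{nT}/8$. ∎

We now state the property for which the second term in (3) is designed. A *spread family at block $b$* consists of a set $I\subseteq[Q]$ with $|I|>Q/2$ and points $a_0,(a_i)_{i\in I}$ in $\Delta$. We require that, for each $i\in I$, a leaf drawn from $a_i$ passes through a node of block $b$ having color $i$ with probability at least $K^{-2}/2$.

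The *signature* of $c\in\mathbb R^V$ with respect to this family is

$$\operatorname{sig}(c)=\Big(\sum_{u\in V}c_u\,g_u(a_i-a_0)\Big)_{i\in I}.$$

It lists the slopes of the linear function $\sum_uc_ug_u$ in the directions $a_i-a_0$.

**Proposition 1.** *There is a choice of signs such that the following holds for any $g$ satisfying (4). For every block $b$ and every spread family at $b$, all but at most $n^6$ nodes $w\succ b$ satisfy*

$$|c_w|\le K^{-8}\|c\|_1+K^{20}Q^{-1/2}\|\operatorname{sig}(c)\|_2\qquad\text{for all }c\in\mathbb R^V. \tag{7}$$

We prove this in Appendix A.3, and fix such signs from now on. Nodes $w\succ b$ that violate (7) are *exceptional* for the family. For any other node, a large coefficient $c_w$ is visible in the signature unless much larger coefficients cancel it. The proposition must hold for all spread families because the prior will determine which ones we can use.

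## 3 Algorithm description, and analysis for a known prior

In this section we optimize over $\Delta$ with a finite set of possible oracle replies. A *simplex instance* consists of a convex function $f:\Delta\to\mathbb R$ and distributions $P_x$ on $\{\pm1\}\times V$ that depend continuously on $x\in\Delta$. We require that

$$\nabla f(x):=\sum_w c_w(x)g_w,\qquad\text{where }c_w(x)=P_x(1,w)-P_x(-1,w),$$

be a subgradient of $f$ at $x$. A query at $x$ returns a sample from $P_x$. By continuity, $f$ is continuously differentiable along $\Delta$, with derivative $\nabla f$. Section 4 reduces general instances to this form.

We draw the instance from a known, finitely supported prior. Section 3.1 bounds how much the posterior can change, Section 3.2 gives the algorithm, and Sections 3.3 and 3.4 bound its error.

### 3.1 Posterior quantities

Fix a minimizer $x_\star$ for each instance and write $f_\star=f(x_\star)$. Draw an unobserved leaf $\sigma\sim x_\star$, independently of all replies given the instance. Define

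$$V_\star=\{v\in V:x_\star(v)\ge K^{-2}/2\},\qquad \Theta=(\sigma,V_\star).$$

The algorithm runs for $N$ steps and makes two queries per step. A subscript $t$ on probabilities, expectations, covariances, entropies $H$ and mutual informations $\mathrm I$ denotes conditioning on the replies received before step $t$. Thus $p_t:=\mathbb E_tx_\star$ is the posterior law of $\sigma$. We abbreviate $1_w(\sigma)$ to $1_w$.

Writing $Y(x)$ for a fresh reply at $x$, let

$$\iota_t=\max_{x\in\Delta}\big\|\mathrm{Law}_t(\Theta,Y(x))-\mathrm{Law}_t(\Theta)\otimes\mathrm{Law}_t(Y(x))\big\|_1. \tag{8}$$

This measures how informative the best available query is. Expanding each covariance as a sum over the values of $\Theta$ and the sign of the reply gives

$$\sum_w\big|\operatorname{Cov}_t(c_w(x),\psi_w(\Theta))\big|\le\iota_t\qquad\text{for all }x\in\Delta\text{ and all }|\psi_w|\le1. \tag{9}$$

We also use two measures of posterior movement. In the first sum below $s$ ranges over leaves:

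$$h_t^2=\sum_{s}\Big(\sqrt{p_{t+1}(s)}-\sqrt{p_t(s)}\Big)^2,\qquad \rho_t^2=\sum_{v\in V}\big(p_{t+1}(v)-p_t(v)\big)^2.$$

**Lemma 4.** *If one query in each step is a maximizer in (8), then*

$$\mathbb E\sum_t h_t^2\le n,\qquad \mathbb E\sum_t\rho_t^2\le n,\qquad \mathbb E\sum_t\iota_t^2\le6nK^2.$$

*Proof.* We have $h_t^2\le\mathrm{KL}(p_{t+1}\|p_t)$, and the expected divergences sum to at most $H(\sigma)\le n$.

Each $p_t(v)$ is a martingale, so the second sum is at most $\mathbb E\sum_vp_{N+1}(v)^2\le n$.

The set $V_\star$ is determined by its maximal nodes, of which there are at most $2K^2$. Hence $H(\Theta)\le n+2K^2(n+1)\log2\le3nK^2$. By Pinsker's inequality, $\iota_t^2$ is at most twice the information about $\Theta$ obtained in step $t$. The chain rule gives the third bound. ∎

### 3.2 Smoothing along plausible minimizers

Let $E_{b,i}$ be the event that some node of block $b$ belongs to $V_\star$ and has color $i$. Set

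$$\bar\iota=K^3\sqrt{n/N},\qquad W=NK^{-6},\qquad\omega=K^{-19}/Q.$$

We call step $t$ *quiet* if $\iota_t\le\bar\iota$. Let $\zeta=(\zeta_{b,i})$ have independent coordinates with density $\cos^2(\pi z/2)$ on $[-1,1]$.

> **Algorithm 1: Posterior smoothing.** For $t=1,\dots,N$:
>
> 1. If the step is quiet, go through the blocks in order of increasing depth. *Inspect* block $b$ if $p_t(b)\ge K^{-2}$, it has never been inspected, and no block $b'\prec b$ is selected. To inspect $b$, compute
> $$I_b=\{i:\mathbb P_t(E_{b,i})\ge K^{-6}/Q\}.$$
> If $|I_b|>Q/2$, then *select* $b$ and permanently define
> $$a_0^b=p_t,\qquad a_i^b=\mathbb E_t[x_\star\mid E_{b,i}],\qquad Z_b(\zeta)=a_0^b+\omega\sum_{i\in I_b}\zeta_{b,i}(a_i^b-a_0^b).$$
> 2. Let $\mathcal B_t$ be the set of blocks selected so far, and set
> $$S_t=t+W|\mathcal B_t|,\qquad y_t(\zeta)=\frac1{S_t}\Big(\sum_{s\le t}p_s+W\sum_{b\in\mathcal B_t}Z_b(\zeta)\Big).$$
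> 3. Query $y_t(\zeta)$ with a fresh $\zeta$, obtain $Y_t=(\epsilon_t,w_t)$, and discard $\zeta$. Also query a maximizer in (8).
>
> Return $\hat x=y_N(0)$.

The next lemma shows that the perturbations are few, feasible and inexpensive.

**Lemma 5.** *In expectation, at most $K^2n/m$ blocks are inspected and at most $K^2$ are selected. If $b$ is selected at step $t$, then $(a_i^b)$ is a spread family at $b$, and for every $\zeta$,*

$$Z_b(\zeta)\in\Delta\qquad\text{and}\qquad\mathbb E_t[f(Z_b(\zeta))-f_\star]\le12\bar\iota.$$

*Proof.* When $b$ is inspected, the event $b\preceq\sigma$ has posterior probability at least $K^{-2}$. A leaf has $n/m$ block roots as prefixes, which gives the first count.

An inspected block has all its ancestor blocks inspected earlier and not selected. The selected blocks therefore form an antichain, and at most one of them is a prefix of $\sigma$. This gives the second count. The family is spread by the definition of $E_{b,i}$.

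Write $Z=Z_b(\zeta)=\mathbb E_t[\phi x_\star]$, where

$$\phi=1+\omega\sum_{i\in I_b}\zeta_{b,i}\Big(\frac{\mathbb 1_{E_{b,i}}}{\mathbb P_t(E_{b,i})}-1\Big).$$

This is a function of $V_\star$ with $\mathbb E_t\phi=1$. Each level contains at most $2K^2$ nodes of $V_\star$, so at most $2K^2m^2=2K^{12}$ of the events $E_{b,i}$ hold at once. Consequently $|\phi-1|\le3\omega QK^{18}\le1/2$, and $Z\in\Delta$.

Since $f(Z)\ge f_\star$ and $\phi\ge1/2$, convexity gives

$$\mathbb E_t[f(Z)-f_\star]\le2\,\mathbb E_t\big[\phi\,(f(Z)-f_\star)\big]\le2\sum_w\mathbb E_t\big[c_w(Z)\,\phi\,(g_w(Z)-g_w(\sigma))\big].$$

The variables $\phi\,(g_w(Z)-g_w(\sigma))$ are functions of $\Theta$, have mean zero, and are bounded by $6$. By (9), the right-hand side is at most $12\iota_t\le12\bar\iota$. ∎

Next we reduce the optimality gap to linear terms, following [11].

**Lemma 6.** *We have*

$$N\,\mathbb E[f(\hat x)-f_\star]\le\mathbb E\sum_t\epsilon_t\,g_{w_t}(p_t-p_{t+1})+12\sqrt{nN}/K.$$

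*Proof.* Fix $\zeta$ and track $S(f(y)-f_\star)$ as points are added to a weighted average $y$ of total weight $S$. Adding $Z_b$ with weight $W$ increases this quantity by at most $W(f(Z_b)-f_\star)$.

In step $t$, add $p_t$ last, to an average $y'$ of weight $S_t-1$. The resulting increase is

$$(S_t-1)(f(y_t)-f(y'))+f(y_t)-f_\star\le\nabla f(y_t)\big((S_t-1)(y_t-y')+y_t-x_\star\big)=\nabla f(y_t)(p_t-x_\star).$$

Averaged over $\zeta$ and all other randomness, the last expression equals

$$\mathbb E\big[\epsilon_t(g_{w_t}(p_t)-g_{w_t}(\sigma))\big]=\mathbb E\big[\epsilon_tg_{w_t}(p_t-p_{t+1})\big].$$

By Lemma 5, the points $Z_b$ contribute at most $WK^2\cdot12\bar\iota=12\sqrt{nN}/K$ in expectation. Finally, $S_N\ge N$, and $f(\hat x)\le\mathbb E_\zeta f(y_N(\zeta))$ by Jensen's inequality. ∎

### 3.3 Bounding the linear terms

Lemma 4 immediately bounds the sum in Lemma 6 by $O(\sqrt{nN})$, which is the regret rate. We improve this by a factor of $K$ in three steps. Define

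$$c_t=\mathbb E_\zeta\,c(y_t(\zeta))\in\mathbb R^V,\qquad D_{t,w}=\operatorname{Cov}_t(c_{t,w},1_w).$$

By (9), $\sum_w|D_{t,w}|\le\iota_t$.

**Only a few nodes matter at each step.** A node $w$ is *heavy* at step $t$ if $p_t(w)\ge K^{-2}$. When $|w|>K^2$, let $w^\uparrow$ be its ancestor $K^2$ levels up. A heavy node is *active* if $|w|\le K^2$ or $p_t(w^\uparrow)-p_t(w)\ge K^{-2}$.

**Lemma 7.** *At most $2K^6$ nodes are active at any step, and*

$$\mathbb E\sum_t\epsilon_tg_{w_t}(p_t-p_{t+1})\le\mathbb E\sum_t\sum_{w\text{ active}}|D_{t,w}|+7\sqrt{nN}/K+n.$$

*Proof.* The heavy nodes lie on at most $K^2$ paths from the root. Along each path the differences $p_t(w^\uparrow)-p_t(w)$ sum to at most $K^2$. Each path therefore has at most $K^4+K^2$ active nodes.

By (6), replacing $g_{w_t}$ with $1_{w_t}$ changes the $t$th term by at most $(2/K)\|p_t-p_{t+1}\|_1\le4h_t/K$. After this replacement, the contribution of a node $w$ is

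$$\mathbb E_t\big[\epsilon_t\mathbb 1\{w_t=w\}(p_t(w)-p_{t+1}(w))\big]=-D_{t,w}.$$

It remains to handle the event that $w_t$ is inactive. For every set $A$ of leaves we have $|\sqrt{p_{t+1}(A)}-\sqrt{p_t(A)}|\le h_t$. Thus

$$p_t(A)\le K^{-2}\quad\Longrightarrow\quad|p_{t+1}(A)-p_t(A)|\le2h_t/K+h_t^2. \tag{10}$$

This bounds the movement of every node that is not heavy.

Suppose $w$ is heavy but inactive. One of the $K^2$ nodes $u$ with $w^\uparrow\prec u\preceq w$ satisfies $|p_{t+1}(u)-p_t(u)|\le\rho_t/K$. Applying (10) to the leaves below $u$ but not below $w$ gives

$$|p_{t+1}(w)-p_t(w)|\le(\rho_t+2h_t)/K+h_t^2.$$

Sum over $t$, and use Lemma 4 and Cauchy–Schwarz. ∎

**Blocks with few plausible nodes are cheap.** Call $w$ *covered* at step $t$ if there is $b\in\mathcal B_t$ such that $w\succ b$ and $w$ is not exceptional for the family $(a_i^b)$.

**Lemma 8.** *We have*

$$\mathbb E\sum_{t\text{ quiet}}\ \sum_{w\text{ active, not covered}}|D_{t,w}|\le\sqrt{6nN}/K.$$

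*Proof.* We define an increasing sequence of sets $\mathcal W_t\subseteq V$, where $\mathcal W_t$ is known before the queries of step $t$. There are three kinds of additions.

1. When a block $b$ is inspected and not selected, add its nodes $v$ with $\Gamma(v)\subseteq I_b$. By Lemma 1 there are fewer than $Q$.
2. At the first step, from that inspection onward, at which this block has a heavy node with $\Gamma(v)\not\subseteq I_b$, add the whole block.
3. When a block is selected, add its at most $n^6$ exceptional nodes.

At a quiet step, the block containing a heavy node has either been inspected or lies below a selected block. Hence every active node that is not covered belongs to $\mathcal W_t$.

Additions of the second kind are rare. When $b$ is inspected, the event $F=\bigcup_{i\notin I_b}E_{b,i}$ has posterior probability at most $K^{-6}$. A node $v$ that is heavy at step $t$ satisfies

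$$K^{-2}\le\mathbb E_tx_\star(v)\le K^{-2}/2+\mathbb P_t(v\in V_\star).$$

An addition of the second kind therefore requires $\mathbb P_t(F)\ge K^{-2}/2$. By the maximal inequality for nonnegative martingales, its conditional probability at the time of inspection is at most $2K^{-4}$.

Charge $\log(|C|+1)$ for adding a set $C$. By Lemma 5, the expected total charge is at most

$$\frac{K^2n}{m}\big(\log Q+2K^{-4}m\big)+K^2\log(n^6+1)\le\frac{3n}{K^2}.$$

Let $U_t=(1_w)_{w\in\mathcal W_t}$. The pattern $(1_w)_{w\in C}$ takes at most $|C|+1$ values, since it is determined by the deepest node of $C$ on the path to $\sigma$, if any. Hence $H_t(U_t)-H_t(U_{t-1})$ is at most the charge at step $t$. Moreover,

$$\mathrm I_t(U_t;Y_t)\le H_t(U_t)-\mathbb E_tH_{t+1}(U_t).$$

Telescoping gives $\mathbb E\sum_t\mathrm I_t(U_t;Y_t)\le3n/K^2$.

The expansion behind (9), applied to $(U_t,Y_t)$ and followed by Pinsker's inequality, shows that $\sum_{w\in\mathcal W_t}|D_{t,w}|\le\sqrt{2\,\mathrm I_t(U_t;Y_t)}$. Cauchy–Schwarz completes the proof. ∎

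**Covered coordinates change slowly.** The last step uses the fact that the mean replies are gradients of a single function. Let $\tau=\lceil NK^{-192}\rceil$. Call step $t$ *settled* if no block is selected in steps $t-\tau+1,\dots,t$. If a node is covered at a settled step $t$, then necessarily $t>\tau$.

**Lemma 9.** *Suppose $N\ge n$, step $t$ is settled, and $w$ is covered at step $t$. Then for $t-\tau\le s<t$,*

$$\big|\operatorname{Cov}_t(c_{t,w}-c_{s,w},1_w)\big|\le3K^{-8}\iota_t.$$

*Proof.* Let $b$ be the block covering $w$. Define $\gamma\in\mathbb R^V$ by $\gamma_u=\operatorname{Cov}_t(c_{t,u}-c_{s,u},1_w)$. Both $y_t(\cdot)$ and $y_s(\cdot)$ are known at step $t$, so (9) gives $\|\gamma\|_1\le2\iota_t$. We will show that the signature of $\gamma$ is also small.

Consider the function

$$F(x)=\operatorname{Cov}_t\big(f(x)-f(p_t),1_w\big).$$

Its derivative is $\sum_u\operatorname{Cov}_t(c_u(x),1_w)g_u$. By (6) and (9), $F$ is $2\iota_t$-Lipschitz in $\|\cdot\|_1$. Since $F(p_t)=0$, we also have $|F|\le4\iota_t$.

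The step is settled, so $S_t-S_s=t-s\le\tau$ and $\|y_t(\zeta)-y_s(\zeta)\|_1\le2\tau/S_t$. Therefore

$$G(\zeta):=S_tF(y_t(\zeta))-S_sF(y_s(\zeta))\qquad\text{satisfies}\qquad|G(\zeta)|\le8\tau\iota_t.$$

Differentiating and then integrating by parts, we obtain for each $i\in I_b$

$$W\omega\operatorname{sig}(\gamma)_i=\mathbb E_\zeta\frac{\partial G}{\partial\zeta_{b,i}}=\pi\,\mathbb E_\zeta\big[G(\zeta)\tan(\pi\zeta_{b,i}/2)\big].$$

The boundary terms vanish because the density vanishes at $\pm1$. The functions $\tan(\pi\zeta_{b,i}/2)$ are orthonormal, so Bessel's inequality gives $\|\operatorname{sig}(\gamma)\|_2\le8\pi\tau\iota_t/(W\omega)$.

Substituting into (7) and using $\tau\le2NK^{-192}$ yields

$$|\gamma_w|\le2K^{-8}\iota_t+16\pi K^{-11}\iota_t\le3K^{-8}\iota_t.\qquad∎$$

### 3.4 Error guarantee for a known prior

**Proposition 2.** *For $N\ge nK^2$ and every finitely supported prior on simplex instances, Algorithm 1 makes $2N$ queries and satisfies*

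$$\mathbb E[f(\hat x)-f_\star]=O\Big(\frac1K\sqrt{\frac nN}\Big).$$

*Proof.* Since $n\le\sqrt{nN}/K$, Lemmas 6 and 7 reduce the claim to

$$\mathbb E\sum_t\sum_{w\text{ active}}|D_{t,w}|=O(\sqrt{nN}/K).$$

We bound four contributions, which together include every term.

*Steps that are not quiet.* These contribute at most $\mathbb E\sum_t\iota_t^2/\bar\iota\le6\sqrt{nN}/K$.

*Steps that are not settled.* By Lemma 5 there are at most $\tau K^2$ such steps in expectation. By Cauchy–Schwarz they contribute at most $\sqrt{\tau K^2\cdot6nK^2}\le\sqrt{nN}/K$.

*Nodes that are not covered, at quiet steps.* Lemma 8 bounds this contribution.

*Covered nodes at settled steps.* For $t>\tau$, let

$$M_t=\frac1\tau\sum_{s=t-\tau}^{t-1}(c_s-\epsilon_se_{w_s}),$$

where $e_w$ is a standard basis vector. Given the instance, the summands are martingale differences with second moment at most one. Hence $\mathbb E\|M_t\|_2^2\le1/\tau$.

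Past replies are known at step $t$, so they do not affect $\operatorname{Cov}_t$. Averaging Lemma 9 over $s$ therefore gives

$$|D_{t,w}|\le3K^{-8}\iota_t+|\operatorname{Cov}_t(M_{t,w},1_w)|\le3K^{-8}\iota_t+\mathbb E_t|M_{t,w}|.$$

There are at most $2K^6$ active nodes, so the total contribution is at most

$$6K^{-2}\,\mathbb E\sum_t\iota_t+N\sqrt{2K^6/\tau}\le\big(6\sqrt6+\sqrt2\big)\frac{\sqrt{nN}}K.\qquad∎$$

## 4 Minimax rates for stochastic convex optimization

The following lemma removes the prior and returns to the original oracle model. Its proof, in Appendix B.1, discretizes the problem and applies minimax duality.

**Lemma 10.** *Suppose that for every finitely supported prior on simplex instances, some algorithm with at most $T$ queries has expected optimality gap at most $B$. Then the geometry (5) has $\mathrm{Err}_T\le B$.*

We can now state the main result.

**Theorem 1.** *There are absolute constants $C$ and $d_0$ such that the following holds for every $d\ge d_0$. Let $K=\lfloor d^{1/1000}\rfloor$ and $n=K^{200}$. There are a polytope $\mathcal X\subset\mathbb R^d$ and a norm on $\mathbb R^d$ for which, for every $T\ge d$,*

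$$\frac{\mathrm{Reg}_T}{T}\ge\frac18\sqrt{\frac nT}\qquad\text{and}\qquad\mathrm{Err}_T\le\frac CK\sqrt{\frac nT}.$$

*Proof.* Take the geometry (5), with the signs from Proposition 1. The first inequality is Lemma 3. For the second, apply Proposition 2 with $N=\lfloor T/2\rfloor\ge nK^2$, and then Lemma 10. ∎

A power of the dimension is the largest possible order for such a gap. The following standard estimate is proved in Appendix B.2.

**Proposition 3.** *Every geometry in $\mathbb R^d$ satisfies $\mathrm{Reg}_T/T\le16\sqrt d\,\mathrm{Err}_T$ for every $T\ge1$.*

## A Proofs for Section 2

### A.1 Proof of Lemma 1

It suffices to color one block and copy its coloring to the others. A block has fewer than $2^{m+1}$ nodes. Give each node $m$ independent uniform colors.

For a fixed $I$ with $|I|\le Q/2$, the probability that at least $Q$ nodes have all their colors in $I$ is at most $\binom{2^{m+1}}{Q}2^{-mQ}\le2^Q/Q!$. A union bound over $I$ gives failure probability at most $4^Q/Q!<1$. ∎

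### A.2 Proof of Lemma 2

We first factor $g^0$ exactly, using coordinates indexed by $V\cup(V\times[Q])$.

Let $\beta^0_\sigma$ equal one at each $v\preceq\sigma$. Let it also equal one at $(v,j)$ whenever $v\preceq\sigma$ and $j$ is a color of one of the first $m$ nodes of $\sigma$ starting at $v$.

Let $\alpha_w^0$ equal one at $w$. Let it equal $K^{-11}\xi_{w,j}$ at $(v,j)$ whenever $v$ is not a prefix of $w$ but its parent is. All other entries of both vectors are zero.

A path contains at most one such $v$, so $\langle\alpha_w^0,\beta_\sigma^0\rangle=g_w^0(\sigma)$. Furthermore,

$$\|\beta^0_\sigma\|_2^2\le n(1+m^2)\le2K^{210},\qquad\|\alpha^0_w\|_2^2\le1+(n+1)QK^{-22}\le2K^{450}.$$

Apply a Gaussian Johnson–Lindenstrauss map into $\mathbb R^d$ to these at most $2^{n+2}$ vectors. With positive probability it changes every inner product by at most $O(\sqrt{n/d})$ times the product of the two norms. For the pairs above, this is $O(K^{-400}K^{330})\le K^{-29}$.

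The vectors $\alpha_w^0$ are linearly independent and there are more than $d$ of them. Their images therefore span $\mathbb R^d$ almost surely. ∎

### A.3 Proof of Proposition 1

Choose the signs independently and uniformly, and put $\eta=K^{-20}\sqrt Q$.

Call a family $(b,I,a_0,(a_i))$ *discrete* if each of its distributions is uniform on a list of $n^2$ leaves, and it is spread with the weaker threshold $K^{-2}/4$. There are at most $2^{n+Q+n^3(Q+1)}\le e^{n^5}$ discrete families. For a fixed discrete family, define the rows

$$A_u=\big(g_u^0(a_i-a_0)\big)_{i\in I}.$$

They are independent across $u$ and satisfy $\|A_u\|_2\le4\sqrt Q$.

**Step 1: a row is unlikely to be near a given point.** We claim that for every $w\succ b$ and $z\in\mathbb R^I$,

$$\mathbb P\big(\|A_w-z\|_2\le3\eta\big)\le\exp(-K^{259}/64). \tag{11}$$

Write

$$A_{w,i}=a_i(w)-a_0(w)+K^{-11}\sum_jB_{ij}\xi_{w,j},$$

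where

$$B_{ij}=\mathbb P_{\sigma\sim a_i}\big(j\in\Gamma(\sigma,w)\big)-\mathbb P_{\sigma\sim a_0}\big(j\in\Gamma(\sigma,w)\big).$$

Each row of $B$ has $\ell_1$ norm at most $2K^{10}$.

Remove from $I$ the colors of the prefixes of $w$ in block $b$. Also remove every color whose probability of belonging to $\Gamma(\sigma,w)$ under $a_0$ exceeds $K^{-2}/8$. At most $K^{10}+8K^{12}$ colors are removed, so the remaining set $I_0$ has size at least $Q/4$.

Let $i\in I_0$, and suppose $\sigma$ passes through a node of block $b$ with color $i$. That node is not a prefix of $w$. Since $b\prec w$, it is among the first $m$ such nodes on the path to $\sigma$, and so $i\in\Gamma(\sigma,w)$. It follows that $B_{ii}\ge K^{-2}/8$.

We next find $I'\subseteq I_0$ with

$$|I'|\ge QK^{-13}/8\qquad\text{and}\qquad\sum_{j\in I'\setminus\{i\}}|B_{ij}|\le K^{-2}/32\quad\text{for all }i\in I'.$$

Sample each element of $I_0$ with probability $K^{-13}$, and delete the sampled elements that violate the second condition. By Markov's inequality, a sampled element is deleted with probability at most $64/K\le1/2$. Some outcome therefore has the required size.

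Condition on $\xi_{w,j}$ for $j\notin I'$. For $i\in I'$ we can write

$$A_{w,i}-z_i=K^{-11}\big(B_{ii}\xi_{w,i}+u_i+r_i\big),$$

where $u_i$ is fixed and $|r_i|\le K^{-2}/32$. If $\xi_{w,i}$ equals the sign of $u_i$, with the sign of zero taken as $+1$, then $|A_{w,i}-z_i|\ge K^{-13}/16$.

By Hoeffding's inequality, this happens for at least a quarter of $I'$ except with probability $e^{-|I'|/8}$. In that case

$$\|A_w-z\|_2\ge\frac{K^{-13}}{16}\sqrt{\frac{QK^{-13}}{32}}>3\eta.$$

This proves (11).

**Step 2: few rows are near sparse combinations of other rows.** Let $r=16K^{56}$. A *witness* for $w\succ b$ is a list of signs $s_1,\dots,s_r$ and nodes $u_1,\dots,u_r\ne w$ such that

$$\Big\|A_w-\frac{K^8}{r}\sum_{k\le r}s_kA_{u_k}\Big\|_2\le3\eta.$$

The number of choices of a node and a list is at most $2^{(n+2)(r+1)}\le\exp(K^{257})$.

Suppose $n^6$ nodes have witnesses, and fix one witness for each. Join two of these nodes if either appears in the witness of the other. This graph has average degree at most $2r$, so it has an independent set of size at least $n^6/(2r+1)\ge2n^5$.

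Now fix $2n^5$ distinct nodes and lists that contain none of them. Conditional on all other rows, the chosen rows are independent and their target points are fixed. By (11) and a union bound, the probability that $n^6$ nodes have witnesses is at most

$$\exp\big(2n^5(K^{257}-K^{259}/64)\big)\le e^{-2n^5}.$$

A further union bound gives signs for which, in every discrete family, fewer than $n^6$ nodes have witnesses. Fix these signs.

**Step 3: general families.** Given a spread family, replace each distribution by the empirical distribution of $n^2$ independent samples. By Hoeffding's inequality and a union bound, some outcome is a discrete family that preserves every $g_u^0(a_i)$, including $i=0$, to within $K^{-29}$.

Let $A_u$ be its rows, and let $\widetilde A_u=(g_u(a_i-a_0))_{i\in I}$ be the rows of the original family. By (4), $\|A_u-\widetilde A_u\|_2\le4K^{-29}\sqrt Q$.

Suppose (7) fails for $w\succ b$ and some $c$. Dividing by $c_w$, we obtain coefficients $\lambda_u=-c_u/c_w$ with

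$$\sum_{u\ne w}|\lambda_u|\le K^8\qquad\text{and}\qquad\Big\|\widetilde A_w-\sum_{u\ne w}\lambda_u\widetilde A_u\Big\|_2\le\eta.$$

Replacing $\widetilde A$ by $A$ increases this norm by at most $4(1+K^8)K^{-29}\sqrt Q\le\eta$.

The vector $\sum_{u\ne w}\lambda_uA_u$ is the mean of a random vector of the form $\pm K^8A_u$ with $u\ne w$. The average of $r$ independent copies has mean squared error at most $16K^{16}Q/r=\eta^2$. Some realization is therefore a witness for $w$. By Step 2, fewer than $n^6$ nodes violate (7). ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 10

**Simulating a simplex instance.** Pull an instance on $\mathcal X$ back to $\Delta$ through the surjection $x\mapsto\sum_\sigma x(\sigma)\beta_\sigma$, and continue to call its objective $f$. By (6), $f$ is $2$-Lipschitz in $\|\cdot\|_1$.

Write each oracle output as a convex combination of the vectors $\pm\alpha_w$, using the weights of least Euclidean norm. Sampling from these weights gives a reply in $\{\pm1\}\times V$ with the correct mean.

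Fix $\nu\in(0,1/2)$. Answer a query at $x$ by querying $(1-\nu)x+\nu U$, where $U$ is fresh and uniform on $\Delta$. The mean reply is a subgradient of

$$f_\nu(x)=(1-\nu)^{-1}\,\mathbb Ef\big((1-\nu)x+\nu U\big).$$

The laws of the perturbed queries are translates of the uniform law on $\nu\Delta$. The reply distribution is therefore uniformly continuous in $x$ in total variation, with a modulus independent of the instance. We obtain a simplex instance whose optimality gaps differ from those of $f$ by $O(\nu)$.

**Reducing to a finite game.** By uniform continuity, there is a finite net of $\Delta$ such that rounding all $T$ queries and the output to the net changes the expected gap by at most $\nu$. The same net works for every algorithm and every simulated instance.

Replies take finitely many values, so the set $\mathcal A$ of deterministic algorithms on this net is finite. By assumption, for every finitely supported prior on simulated instances, some member of $\mathcal A$ has expected gap at most $B+\nu$.

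Associate with each simulated instance its vector of expected gaps in $\mathbb R^{\mathcal A}$. The convex hull of these vectors is disjoint from the open orthant on which all coordinates exceed $B+\nu$. A separating hyperplane gives a distribution on $\mathcal A$ whose expected gap is at most $B+\nu$ on every simulated instance. Thus $\mathrm{Err}_T\le B+O(\nu)$, and we let $\nu\to0$. ∎

### B.2 Proof of Proposition 3

Let $D$ be the diameter of $\mathcal X$ in $\|\cdot\|$. John's theorem gives a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt d\,\|x\|$. Online gradient descent in this norm shows that $\mathrm{Reg}_T\le D\sqrt{dT}$.

Choose $g$ with $\|g\|_*=1$ whose range on $\mathcal X$ has length $D$, and let $\mu=1/(4\sqrt T)$. Consider the two objectives $\pm\mu\langle g,\cdot\rangle$, with oracles supported on $\{g,-g\}$. At every point their optimality gaps sum to $\mu D$.

The two transcript laws have KL divergence at most $4\mu^2T=1/4$, and hence total variation distance at most $1/2$. Therefore $\mathrm{Err}_T\ge\mu D/4=D/(16\sqrt T)$. ∎

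## C Additional discussion

### C.1 What the separation rules out

As in [6, 13], our comparison is with worst-case regret bounds. Algorithm 1 itself averages iterates as in [11]. It gains by arranging its queries so that the linear losses it faces are far from the worst case.

For mirror descent, the consequence can be stated in terms of regularizers. A function that is $1$-strongly convex with respect to $\|\cdot\|$ and has range $R$ on $\mathcal X$ yields regret at most $\sqrt{2RT}$. Lemma 3 forces $R\ge n/128$. Nevertheless, the stochastic rate in Theorem 1 is what a regularizer with range $O(n^{0.99})$ would give.

### C.2 Remaining questions

The largest exponent of $d$ attainable in (2) lies between $1/1000$ and $1/2$, and we do not know its value. We also do not know whether a polynomial gap can persist as $T\to\infty$ when $\mathcal X$ is the unit ball of the norm. Finally, Algorithm 1 finds its smoothing directions by computing a posterior. An efficient method would need to find such directions directly from the observed gradients.
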